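# Estimating Symmetric Properties of a Distribution with Same-Cluster Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of label-invariant properties of a distribution on $k$ symbols when the learner can only ask whether two i.i.d. samples are equal. We determine the query complexity of four basic tasks up to absolute constants. Learning the sorted probability vector to $\ell_1$ error $\varepsilon$ takes $\Theta(\min\{k/\varepsilon^3,\,k^2/\varepsilon^2\})$ queries. Estimating the hardest single additive Lipschitz property takes $\Theta(k\log^2(1/\varepsilon)/\varepsilon^2)$ queries when $k\ge\varepsilon^{-2}$. Estimating entropy and testing uniformity each take $\Theta(k/\varepsilon^2)$ queries. The lower bounds hold for all adaptive algorithms with unlimited samples and memory. They follow from an exact simulation of the pairwise oracle by a multi-armed bandit, in which $q$ queries cost $O(q/k)$ arm pulls.

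## 1 Introduction

Many summaries of a discrete distribution, such as its entropy or its list of probabilities, do not depend on the names of the symbols. Estimators of these *symmetric properties* need to know only which samples are equal. Their sample complexity is well understood, on the assumption that this information is free. We ask what happens when each equality test must be paid for.

One application is semantic entropy, in which a language model is sampled repeatedly and a second model judges whether pairs of answers mean the same thing (Kuhn, Gal and Farquhar 2023). Another is entity resolution, where a human judges whether two records describe the same entity and one wants the distribution of cluster sizes. The usual procedure clusters the whole sample and then applies an estimator. With sample-optimal estimators, this takes a number of queries that is nearly quadratic in $k$. To our knowledge, the optimal number of queries was not known for any task in the table below.

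| Task | Earlier upper bound | Earlier lower bound | This paper |
|---|---|---|---|
| Sorted distribution | $\frac{k^2}{\varepsilon^2\log k}$ | $\frac{k}{\varepsilon^2\log k}$ | $\Theta\big(\min\{\frac{k}{\varepsilon^3},\frac{k^2}{\varepsilon^2}\}\big)$ |
| Hardest Lipschitz property | $\frac{k^2}{\varepsilon^2\log k}$ | $\frac{k}{\varepsilon^2\log k}$ | $\Theta\big(\frac{k\log^2(1/\varepsilon)}{\varepsilon^2}\big)$ for $k\ge\varepsilon^{-2}$ |
| Entropy | $\frac{k}{\varepsilon^2}\operatorname{polylog}\frac1\varepsilon$ | $\frac{k}{\varepsilon\log k}+\frac{\log^2k}{\varepsilon^2}$ | $\Theta(k/\varepsilon^2)$ |
| Uniformity testing | $\min\{\frac{k}{\varepsilon^4},\frac{k^{3/2}}{\varepsilon^2}\}$ | $\frac{\sqrt k}{\varepsilon^2}$ | $\Theta(k/\varepsilon^2)$ |

The earlier bounds are stated up to constants. Those in the first two rows are for $\varepsilon\ge k^{-c}$, with $c$ a small constant.

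Our contributions are as follows. (a) We give algorithms for all four tasks whose cost is linear in $k$. (b) We prove matching lower bounds through one reduction from adaptive pairwise queries to bandits. (c) We find a separation that does not occur with labelled samples. There, estimating all Lipschitz properties at once costs the same as estimating the hardest one. With pairwise queries, it costs more by a factor of order $1/(\varepsilon\log^2(1/\varepsilon))$.

We build on the mode estimator of Shah, Choudhury, Karamchandani and Gopalan (2020). They compare fresh samples with stored representatives, exploit the small variance of the resulting Bernoulli observations, and drop a representative once it is seen to be too light to matter. We apply this idea at every probability scale and every accuracy level. Their lower bound moves mass between two symbols while keeping the sum fixed. We make this move in $k/2$ pairs at once, and the fixed sums allow the oracle to be simulated exactly.

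### 1.1 Related Work

With labelled samples, the sorted distribution and the hardest Lipschitz property both have sample complexity $\Theta(k/(\varepsilon^2\log k))$ in the range above (Valiant and Valiant 2011; Han, Jiao and Weissman 2018; Jiao, Han and Weissman 2018). The rate for entropy is due to Jiao et al. (2015) and Wu and Yang (2016), and the rate for uniformity to Paninski (2008). The earlier lower bounds in the table follow from these results, because $q$ queries involve at most $2q$ samples. The earlier upper bounds in the first two rows come from clustering the sample with at most $k$ queries per point.

Most work on same-cluster queries recovers the whole partition (Mazumdar and Saha 2017; Liu and Mukherjee 2022; Chakrabarty, Dudeja and Saulpic 2026). Shah et al. (2020) find the mode, and Sarmasarkar, Reddy and Karamchandani (2020) find the heavy hitters. Shah et al. also relate the pairwise oracle to a bandit, but prove their bandit lower bound only in an altered model. Entry-sampling algorithms for eigenvalues estimate the sorted probabilities in $\ell_\infty$ with about $\varepsilon^{-3}$ queries (Swartworth and Woodruff 2024). In $\ell_1$ this gives about $k^3/\varepsilon^3$.

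Two lines of work come close to special cases of our question. The constant-memory entropy estimators of Acharya et al. (2019) and Aliakbarpour et al. (2022) compare a stream of samples with one stored sample. We borrow their use of separate probability scales. Aliakbarpour et al. conjectured that $k/\varepsilon^2$ samples are necessary in constant memory, up to logarithms. Section 5.1 proves this for algorithms that use only equality tests. For uniformity, the collision tester (Diakonikolas et al. 2016) and the comparison-graph testers of Meir (2021) threshold the total number of collisions and make order $k/\varepsilon^4$ comparisons. Meir conjectured that testers of this form need that many. Section 5.2 shows that general testers do not.

Our telescoping estimators are instances of multilevel Monte Carlo (Giles 2008), which Giles, Nagapetyan and Ritter (2015) applied to distribution functions. The bandit in our reduction is related to the problem of learning a population of coins (Tian, Kong and Valiant 2017; Lee and Valiant 2021).

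## 2 Problem formulation

Let $p$ be an unknown distribution on $\{1,\dots,k\}$, where $k\ge2$ is known and some probabilities may be zero. An oracle holds i.i.d. samples $X_1,X_2,\dots$ from $p$. A **query** is a pair of distinct indices $(u,v)$, and its answer says whether $X_u=X_v$. An algorithm may be randomized and adaptive. Its **query complexity** is $\sup_p\mathbb E_p[Q]$, where $Q$ is the number of queries it makes.

Fix $0<\varepsilon\le1/512$. We consider four tasks.

1. **Sorted distribution.** Output $\hat p$ with $\|\hat p-p^\downarrow\|_1\le\varepsilon$, where $p^\downarrow$ is $p$ in nonincreasing order.
2. **Lipschitz property.** Given a 1-Lipschitz function $f:[0,1]\to\mathbb R$ with $f(0)=0$, estimate $F_f(p)=\sum_i f(p_i)$ to within $\varepsilon$. For example, $f(x)=|x-1/k|-1/k$ gives the distance to uniformity, minus one.
3. **Entropy.** Estimate $H(p)=-\sum_i p_i\log p_i$ to within $\varepsilon$.
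4. **Uniformity.** Decide whether $p$ is uniform or at $\ell_1$ distance at least $\varepsilon$ from uniform.

An algorithm is **$\delta$-correct** if it succeeds with probability at least $1-\delta$ for every $p$ (in task 4, every $p$ satisfying one of the two hypotheses). Logarithms are natural unless a base is shown, $a\wedge b=\min\{a,b\}$, and all implied constants are absolute.

For $x>0$, let $N_p(x)=\#\{i:p_i>x\}$. Computing the area between two staircases by rows and by columns gives the first identity below. The second follows from $f(p_i)=\int_0^{p_i}f'$.

$$\|p^\downarrow-p'^\downarrow\|_1=\|N_p-N_{p'}\|_{L^1},\qquad F_f(p)=\int_0^1 f'(x)N_p(x)\,dx. \tag{1}$$

Hence $\|p^\downarrow-p'^\downarrow\|_1=\sup_f|F_f(p)-F_f(p')|$. Up to a factor of two in $\varepsilon$, task 1 is therefore task 2 for all $f$ simultaneously.

## 3 Estimating the sorted distribution

### 3.1 Algorithm

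Take a fresh sample $X$ as a representative, and put $\mu=1/p_X$. Compare it with further fresh samples. Let $T_t$ be the number of comparisons up to and including the $t$-th match, and let $M_t=T_t/t$.

A **$(t,b)$-probe** runs this process until it has seen $t$ matches or made $\lfloor tb\rfloor$ comparisons. We allow $b=\infty$. The probe costs at most $t(M_t\wedge b)$ queries, and it determines $M_{t'}\wedge b$ for every $t'\le t$.

For $y>0$, define the rectangle $g_y(x)=y\,\mathbf 1\{0<x<1/y\}$, which has area one. Direct calculation gives

$$N_p=\mathbb E\,g_\mu,\qquad \|g_y-g_z\|_{L^1}=\frac{2|y-z|}{\max\{y,z\}},\qquad \|g_y-g_z\|_{L^2}^2=|y-z|. \tag{2}$$

Also, $\|g_y\|_{L^2}^2=y$.

Let $S=\lfloor\log_2k\rfloor+1$. We cover $(0,1]$ by disjoint intervals $I_s$, each with a cap $b_s$:

$$I_0=(0,1/k],\quad b_0=\infty;\qquad I_s=(2^{s-1}/k,\;2^s/k],\quad b_s=2^{1-s}k\quad(1\le s\le S).$$

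Write $\kappa_s=b_s\wedge k$. Then $|I_s|=1/\kappa_s$ and $\kappa_s\le2^{1-s}k$.

On $I_s$ we have $g_y=g_{y\wedge b_s}$. A representative that appears lighter than $1/b_s$ thus contributes nothing on $I_s$ and can be dropped. In particular, a $(2^j,b_s)$-probe determines the function

$$D_{s,0}=g_{M_1}\mathbf 1_{I_s}\quad(j=0),\qquad D_{s,j}=\big(g_{M_{2^j}}-g_{M_{2^{j-1}}}\big)\mathbf 1_{I_s}\quad(j\ge1).$$

**Algorithm 1: Sorted distribution**

1. If $k\le1/\varepsilon$, draw $\lceil100k/\varepsilon^2\rceil$ samples and group them by comparing each with one representative per group. Output the sorted empirical frequencies, padded with zeros, and stop.
2. Otherwise, let $L$ be the least integer with $2^{L/2}\ge80/\varepsilon$, and let $C$ be a large absolute constant.
3. For each $0\le s\le S$ and $0\le j\le L$, run
$$n_{s,j}=\big\lceil C\varepsilon^{-2}\,2^{s/2}\,2^{(L-j)/4}\,2^{-j/2}\big\rceil$$
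independent $(2^j,b_s)$-probes. Let $\bar D_{s,j}$ be the average of the resulting copies of $D_{s,j}$.
4. Set $\tilde N=\sum_{s,j}\bar D_{s,j}$. Output a sorted distribution $\hat p$ on $k$ symbols that minimizes $\|N_{\hat p}-\tilde N\|_{L^1}$.

### 3.2 Analysis

**Lemma 1.** *Let $\xi_t=|M_t-\mu|/\mu$. Then $\mathbb E[\xi_t^2\mid\mu]\le1/t$. For every $s$,*

$$\mathbb E[M_t\wedge b_s]\le\kappa_s,\qquad \mathbb E\,|M_t\wedge b_s-\mu\wedge b_s|\le\kappa_s/\sqrt t.$$

*In particular, a $(t,b_s)$-probe costs at most $t\kappa_s$ queries in expectation.*

*Proof.* Given $\mu$, the variable $M_t$ is an average of $t$ independent geometric variables with mean $\mu$ and variance at most $\mu^2$. This proves the first claim.

We have $\mathbb EM_t=\mathbb E\mu=\#\{i:p_i>0\}\le k$. Hence both $\mathbb E[M_t\wedge b_s]$ and $\mathbb E[\mu\wedge b_s]$ are at most $\kappa_s$.

Finally, $|M_t\wedge b-\mu\wedge b|\le(\mu\wedge b)\,\xi_t$ for every $b$. This is immediate if $\mu\le b$. If $\mu>b$, the left side equals $(b-M_t)_+$, which is at most $b(1-M_t/\mu)_+$. Taking expectations, first conditionally on $\mu$, completes the proof. ∎

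**Theorem 1.** *Algorithm 1 is $1/10$-correct.*

*Proof.* In step 1, the empirical distribution of $n$ samples has expected $\ell_1$ error at most $\sqrt{k/n}\le\varepsilon/10$. Sorting does not increase $\ell_1$ distance, so Markov's inequality applies.

In the other case, the expectations telescope over $j$, giving $\mathbb E\tilde N=\mathbb E\,g_{M_{2^L}}$. By (2) and Lemma 1,

$$\|\mathbb E\tilde N-N_p\|_{L^1}\le2\,\mathbb E\,\xi_{2^L}\le2\cdot2^{-L/2}\le\varepsilon/40.$$

For $j\ge1$, the $L^2$ identity in (2) and Lemma 1 give

$$\mathbb E\|D_{s,j}\|_{L^2}^2\le\mathbb E\,|M_{2^j}\wedge b_s-M_{2^{j-1}}\wedge b_s|\le3\kappa_s2^{-j/2}.$$

The final bound also holds for $j=0$, because $\mathbb E\|D_{s,0}\|_{L^2}^2\le\mathbb E[M_1\wedge b_s]$.

The function $D_{s,j}$ is supported on an interval of length $1/\kappa_s$. By Cauchy–Schwarz and independence of the probes,

$$\mathbb E\|\bar D_{s,j}-\mathbb ED_{s,j}\|_{L^1}\le\Big(\frac1{\kappa_s}\cdot\frac{3\kappa_s2^{-j/2}}{n_{s,j}}\Big)^{1/2}\le\varepsilon\sqrt{3/C}\;2^{-s/4}\,2^{-(L-j)/8}.$$

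The sum over $s$ and $j$ is at most $132\,\varepsilon/\sqrt C$, which is at most $\varepsilon/40$ for large $C$. Thus $\mathbb E\|\tilde N-N_p\|_{L^1}\le\varepsilon/20$, and the error is at most $\varepsilon/2$ with probability at least $9/10$.

Since $p^\downarrow$ is a candidate in step 4, we have $\|N_{\hat p}-N_p\|_{L^1}\le2\|\tilde N-N_p\|_{L^1}$. Now apply (1). ∎

### 3.3 Query Complexity Upper bound

**Theorem 2.** *Algorithm 1 has query complexity $O(\min\{k/\varepsilon^3,\;k^2/\varepsilon^2\})$.*

*Proof.* If $k\le1/\varepsilon$, each sample costs at most $k$ queries, for a total of $O(k^2/\varepsilon^2)$. Otherwise, Lemma 1 bounds the expected cost by

$$\sum_{s,j}n_{s,j}2^j\kappa_s\le2k\sum_{s,j}\Big(C\varepsilon^{-2}2^{-s/2}2^{(L+j)/4}+2^{j-s}\Big)=O\big(k\varepsilon^{-2}2^{L/2}+k2^L\big).$$

Since $2^{L/2}=O(1/\varepsilon)$, this is $O(k/\varepsilon^3)$. ∎

### 3.4 Query Complexity Lower bound

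All our lower bounds use one family of distributions. Let $m=\lfloor k/2\rfloor$, so that $m\ge k/3$. Arrange the symbols in $m$ *blocks* of two, with one extra singleton block if $k$ is odd. For $\theta\in[-1/2,1/2]^m$, define

$$p^\theta(i,\pm)=\frac{1\pm\theta_i}{k}\qquad(1\le i\le m),$$

and give the singleton mass $1/k$. The block masses are at most $2/k$ and do not depend on $\theta$.

A **coin algorithm** adaptively flips $m$ coins. Each flip of coin $i$ returns an independent sign with mean $\theta_i$. We write $\tau_i$ for the number of flips of coin $i$.

**Lemma 2.** *For every query algorithm $\mathcal A$, there is a coin algorithm whose output on $\theta$ has the same law as the output of $\mathcal A$ on $p^\theta$, and which satisfies*

$$\mathbb E_\theta\sum_i\tau_i\le\frac{16}{k}\,\mathbb E_{p^\theta}[Q]\qquad\text{for every }\theta.$$

*Proof.* Write a sample as $X_u=(B_u,Z_u)$, its block and its sign. The coin algorithm draws the blocks $B_u$ itself, which requires no knowledge of $\theta$. To *expose* sample $u$, it obtains $Z_u$ by flipping coin $B_u$. Each sample is exposed at most once, and the singleton block needs no flip.

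The coin algorithm runs $\mathcal A$ and treats a query $(u,v)$ as follows.

- If $B_u\ne B_v$, it answers "different".
- If $B_u=B_v$, it exposes both samples and answers according to their signs.
- It then exposes every sample that has appeared in more than $k/4$ queries.

The signs have the correct law whenever they are drawn, so the simulation is exact. The last rule exposes at most $2Q/(k/4)=8Q/k$ samples.

It remains to count exposures under the second rule. Fix $\theta$ and the random bits of $\mathcal A$. Let the *history* consist of the queries so far, the indicators $\mathbf 1\{B_u=B_v\}$ for those queries, and the blocks and signs of all exposed samples. The history determines the next query.

Given the blocks, the probability of a history is the indicator that the blocks are consistent with it, multiplied by a factor that depends only on the exposed blocks. The conditional law of the blocks is therefore their product law, conditioned on consistency.

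Suppose the next query is $(u,v)$, with $u$ unexposed. Condition on the history and on all blocks other than $B_u$. The only constraints on $B_u$ are that it differs from the blocks of at most $k/4$ earlier partners. These blocks have total mass at most $1/2$, so

$$\Pr\big(B_u=B_v\mid\text{history},\,(B_w)_{w\ne u}\big)\le\frac{2/k}{1/2}=\frac4k.$$

Such an event exposes at most two samples, and a query between two exposed samples exposes none. Summing over queries, the second rule exposes at most $8\,\mathbb E[Q]/k$ samples in expectation. ∎

**Theorem 3.** *Every $1/3$-correct algorithm for the sorted distribution has query complexity $\Omega(\min\{k/\varepsilon^3,\;k^2/\varepsilon^2\})$.*

*Proof.* Let $q$ be the query complexity. Put

$$\Delta=60\varepsilon,\qquad d=\min\{m,\lfloor1/(120\varepsilon)\rfloor\}.$$

Form $d$ groups of $r=\lfloor m/d\rfloor$ coins, so that $rd\ge m/2\ge k/6$. For $z\in\{0,1\}^d$, give every coin in group $j$ the bias

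$$\frac{j-1}{2d}+\Delta z_j,$$

and give the remaining coins bias zero. Call the resulting distribution $p^z$.

Since $\Delta\le1/(2d)$, all biases lie in $[0,1/2]$, and one ordering of the symbols sorts every $p^z$. Writing $\operatorname{Ham}$ for Hamming distance,

$$\|(p^z)^\downarrow-(p^{z'})^\downarrow\|_1=\frac{2r\Delta}{k}\operatorname{Ham}(z,z')\ge\frac{\Delta}{3d}\operatorname{Ham}(z,z').$$

Let $\hat z$ minimize $\|(p^{\hat z})^\downarrow-\hat p\|_1$. When the algorithm succeeds, $\operatorname{Ham}(\hat z,z)\le6d\varepsilon/\Delta=d/10$. The expected fraction of wrong coordinates is therefore at most $\frac23\cdot\frac1{10}+\frac13=0.4$.

We now use Assouad's method on the coin algorithm of Lemma 2. Let $\tau^{(j)}$ count the flips in group $j$, and let $z^j$ be $z$ with coordinate $j$ changed. Theorem 9 in Appendix A and Pinsker's inequality give

$$\Pr\nolimits_z(\hat z_j\ne z_j)+\Pr\nolimits_{z^j}(\hat z_j\ne z^j_j)\ge1-\sqrt{\tfrac23\Delta^2\,\mathbb E_z\tau^{(j)}}.$$

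Average over $z$ and $j$. By Jensen's inequality and the bound $\sum_j\mathbb E_z\tau^{(j)}\le16q/k$,

$$0.8\ge1-\sqrt{\frac{32\,\Delta^2q}{3kd}}.$$

Thus $q=\Omega(kd/\varepsilon^2)$, where $d=\Omega(\min\{k,1/\varepsilon\})$. ∎

## 4 Estimating one Lipschitz property

### 4.1 Algorithm

For $y\ge1$, let $\Phi(y)=yf(1/y)=\int f'g_y$. Then $|\Phi|\le1$ and $F_f(p)=\mathbb E\,\Phi(\mu)$.

**Algorithm 2: Lipschitz property**

1. Let $L$ be the least integer with $2^{L/2}\ge4/\varepsilon$.
2. For each $0\le j\le L$, run $n_j=\lceil1000(L+1)2^{-j}\varepsilon^{-2}\rceil$ independent $(2^j,\infty)$-probes.
3. From each probe, compute $Y_0=\Phi(M_1)$ if $j=0$, and $Y_j=\Phi(M_{2^j})-\Phi(M_{2^{j-1}})$ otherwise.
4. Output the sum over $j$ of the averages of the $Y_j$.

The queries do not depend on $f$.

### 4.2 Analysis

**Theorem 4.** *Algorithm 2 is $1/10$-correct for every admissible $f$.*

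*Proof.* By (2), $|\Phi(M_t)-\Phi(\mu)|\le2\xi_t$. Lemma 1 then gives $\mathbb E(\Phi(M_t)-\Phi(\mu))^2\le4/t$.

The output has mean $\mathbb E\,\Phi(M_{2^L})$, so its bias is at most $2\cdot2^{-L/2}\le\varepsilon/2$. Also, $\mathbb EY_j^2\le24\cdot2^{-j}$ for every $j$. The variance of the output is therefore at most $\sum_j24\cdot2^{-j}/n_j\le0.024\,\varepsilon^2$. Chebyshev's inequality completes the proof. ∎

### 4.3 Query Complexity Upper bound

**Theorem 5.** *Algorithm 2 has query complexity $O(k\log^2(1/\varepsilon)/\varepsilon^2)$.*

*Proof.* By Lemma 1, the expected cost is at most $k\sum_jn_j2^j\le1000k(L+1)^2\varepsilon^{-2}+k2^{L+1}$. ∎

### 4.4 Query Complexity Lower bound

Both logarithmic factors are necessary. We construct two priors that differ at logarithmically many scales. The differences add up in the property, but each coin flip is informative about only a bounded number of scales.

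**Theorem 6.** *If $k\ge\varepsilon^{-2}$, there is a 1-Lipschitz $f$ with $f(0)=0$ for which every $1/3$-correct algorithm has query complexity $\Omega(k\log^2(1/\varepsilon)/\varepsilon^2)$.*

*Proof.* Let $J=\lfloor\log_4(1/(32\varepsilon))\rfloor$, so that $J\ge2$, and let $\eta=12\varepsilon/(J-1)$. For signs $\sigma_1,\dots,\sigma_J$, put $c_j=\sigma_{j-1}\sigma_j$ and define

$$\vartheta=\sum_{j=1}^J4^{-j}\sigma_j,\qquad \varphi(\vartheta)=\sum_{j=2}^J4^{-j}c_j,\qquad h(\vartheta)=\eta\sum_{j=2}^J4^jc_j.$$

Then $|\vartheta|\le1/3$, $|\varphi|\le1/12$ and $|h|\le\frac43\eta4^J\le1/2$. Moreover, $\varphi(-\vartheta)=\varphi(\vartheta)$.

*The property.* If two sign vectors first differ at index $j$, their values of $\vartheta$ differ by at least $\frac434^{-j}$. Their values of $\varphi$ differ by at most $\frac834^{-j}$. So $\varphi$ is 2-Lipschitz on this finite set.

Extend $\varphi$ to a 2-Lipschitz function on $\mathbb R$ with $\varphi(-1)=0$, and set $f(x)=\varphi(kx-1)/(2k)$. This $f$ is 1-Lipschitz and vanishes at zero. When every $\theta_i$ has the form $\vartheta$ above,

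$$F_f(p^\theta)=\frac1k\sum_{i=1}^m\varphi(\theta_i)+\text{constant}.$$

*The priors.* Let $G_0$ be the law of $\vartheta$ under uniform signs, and let $dG_1=(1+h)\,dG_0$. Under hypothesis $a\in\{0,1\}$, draw $\theta_1,\dots,\theta_m$ independently from $G_a$.

Under $G_0$, the $c_j$ are independent fair signs. Hence $\mathbb E_{G_0}\varphi=0$ and $\mathbb E_{G_1}\varphi=\eta(J-1)=12\varepsilon$. The two means of $F_f(p^\theta)$ therefore differ by at least $4\varepsilon$. Under either hypothesis, its variance is at most $1/(288k)\le\varepsilon^2/288$.

Thresholding the estimate at the midpoint of the two means identifies the hypothesis with error at most $1/3+1/288<0.34$. Let $P_0,P_1$ be the laws of the transcript $\mathcal T$ of the coin algorithm from Lemma 2, including its internal randomness. Pinsker's inequality gives

$$\operatorname{KL}(P_0\|P_1)\ge2(0.32)^2>0.2. \tag{3}$$

*The information.* As a function of $\theta$, the likelihood of $\mathcal T$ is a product over coins. Consequently,

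$$\frac{dP_1}{dP_0}=\prod_i(1+R_i),\qquad R_i=\mathbb E_0[h(\theta_i)\mid\mathcal T].$$

Here $|R_i|\le1/2$ and $\mathbb E_0R_i=0$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$,

$$\operatorname{KL}(P_0\|P_1)\le\sum_i\mathbb E_0R_i^2.$$

Lemma 3 in Appendix B shows that $\mathbb E_0R_i^2\le2000\,\eta^2\,\mathbb E_0\tau_i$. If $q$ is the query complexity, Lemma 2 and (3) now give $0.2\le32000\,\eta^2q/k$. Therefore $q=\Omega(k(J-1)^2/\varepsilon^2)$, and $J-1=\Omega(\log(1/\varepsilon))$. ∎

## 5 Discussion

For entropy and uniformity, the same tools give the optimal dependence on $\delta$ as well. Suppose an algorithm distinguishes $p^{(a,\dots,a)}$ from $p^{(a',\dots,a')}$ with both errors at most $\delta$. Lemma 2 and Theorem 9 show that its query complexity satisfies

$$q\ge\frac{3k}{64(a-a')^2}\log\frac1{2.4\delta}. \tag{4}$$

### 5.1 Entropy

**Theorem 7.** *For $\delta\le1/3$, the optimal query complexity of $\delta$-correct entropy estimation is $\Theta(k\varepsilon^{-2}\log(1/\delta))$.*

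*Proof.* We start from a waiting-time identity (see Montgomery-Smith and Schürmann 2014). Since $\sum_{j\ge1}(1-x)^j/j=-\log x$,

$$H(p)=\sum_{j\ge1}\frac{\Pr(T_1>j)}{j}=\sum_{s=0}^S\mathbb EW_s,$$

where

$$W_0=\sum_{j>k}\frac{\mathbf 1\{T_1>j\}}j,\qquad W_s=\sum_{b_s/2<j\le b_s}\frac{\mathbf 1\{T_1>j\}}j\quad(s\ge1).$$

A $(1,b_s)$-probe determines $W_s$. For $s\ge1$, we have $0\le W_s\le1$. Also $0\le W_0\le(\log(T_1/k))_+\le\sqrt{T_1/k}$, so $\mathbb EW_0^2\le1$.

Average $\lceil40\cdot2^{s/2}\varepsilon^{-2}\rceil$ independent copies of each $W_s$, and add the averages. The result is unbiased and has variance below $\varepsilon^2/10$. By Lemma 1, its expected cost is $O(\sum_s2^{s/2}\kappa_s/\varepsilon^2)=O(k/\varepsilon^2)$. The median of $O(\log(1/\delta))$ repetitions is $\delta$-correct.

For the lower bound, observe that for $a\in[1/4,1/2]$,

$$\frac{d}{da}H\big(p^{(a,\dots,a)}\big)=-\frac mk\log\frac{1+a}{1-a}\le-\frac16.$$

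The entropies at $a=1/4$ and $a'=1/4+13\varepsilon$ thus differ by more than $2\varepsilon$. Apply (4). ∎

Consider a streaming algorithm that stores at most $w$ samples and accesses samples only through equality tests. It can be simulated with $w$ queries per arriving sample, so it needs $\Omega(k/(w\varepsilon^2))$ samples. Our estimator stores one representative at a time and attains this bound for constant $w$. This proves the conjecture of Aliakbarpour et al. (2022), without logarithmic slack, for algorithms of this kind. It says nothing about algorithms that inspect labels.

### 5.2 Uniformity testing

**Theorem 8.** *For $\delta\le1/3$, the optimal query complexity of $\delta$-correct uniformity testing is $\Theta(k\varepsilon^{-2}\log(1/\delta))$. The upper bound is attained non-adaptively.*

*Proof.* We allocate queries by Levin's work-investment strategy (see Goldreich 2017). For each $i\ge0$ with $\gamma_i:=2^i\varepsilon/4<1$, put

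$$n_i=3\cdot2^i(i+1)(i+2),\qquad t_i=\lceil72(i+1)k/\gamma_i^2\rceil.$$

Draw $n_i$ representatives and compare each with $t_i$ fresh samples. Reject if any representative at any level $i$ has at least $(1+\gamma_i/2)t_i/k$ matches. The total cost is $\sum_in_it_i=O(k/\varepsilon^2)$.

If $p$ is uniform, a Chernoff bound shows that a given representative at level $i$ causes rejection with probability at most $e^{-\gamma_i^2t_i/(12k)}\le e^{-6(i+1)}$. The union bound over all representatives is below $0.02$.

Suppose instead that $p$ is $\varepsilon$-far from uniform. Let $W=(1-1/(kp_X))_+$ for $X\sim p$. Then

$$\frac\varepsilon2\le\sum_x\Big(p_x-\frac1k\Big)_+=\mathbb EW\le\gamma_0+\sum_i\gamma_i\Pr(W>\gamma_i).$$

It follows that $\sum_i2^i\Pr(W>\gamma_i)\ge1$. Since $\sum_{i\ge0}\frac1{(i+1)(i+2)}=1$, some level has $\Pr(W>\gamma_i)\ge3/n_i$.

With probability at least $1-e^{-3}$, that level contains a representative of mass at least $(1+\gamma_i)/k$. By a Chernoff bound, this representative fails to cause rejection with probability at most $e^{-\gamma_i^2t_i/(16k)}\le e^{-4.5}$. Both errors are thus below $1/10$, and a majority vote over $O(\log(1/\delta))$ repetitions is $\delta$-correct.

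For the lower bound, apply (4) with $a=0$ and $a'=3\varepsilon/2$. The second distribution is at distance $2ma'/k\ge\varepsilon$ from uniform. ∎

This tester thresholds each representative separately. It therefore lies outside the class in Meir's conjecture and does not refute it.

### 5.3 Remaining questions

Theorem 6 concerns the hardest Lipschitz property and assumes $k\ge\varepsilon^{-2}$. For the particular property of distance to uniformity, Theorems 5 and 8 place the complexity between $k/\varepsilon^2$ and $k\log^2(1/\varepsilon)/\varepsilon^2$. We do not determine the logarithmic factor there. We also leave open instance-dependent versions of our bounds, and we have assumed throughout that the oracle makes no errors.

## Appendix A: Change-of-measure result

Let $\operatorname{kl}(x,y)$ denote the relative entropy between Bernoulli laws with parameters $x$ and $y$. The following is Lemma 1 of Kaufmann, Cappé and Garivier (2016), specialized to coins. We have bounded each coin's relative entropy by its $\chi^2$ divergence, which is $(\theta_i-\theta_i')^2/(1-\theta_i'^2)$.

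**Theorem 9.** *Let $\theta,\theta'\in[-1/2,1/2]^m$, and consider a coin algorithm that stops almost surely under both. For every event $E$ determined by its run,*

$$\operatorname{kl}\big(\Pr\nolimits_\theta(E),\Pr\nolimits_{\theta'}(E)\big)\le\frac43\sum_i(\theta_i-\theta_i')^2\,\mathbb E_\theta\tau_i.$$

We combine it with Pinsker's inequality, $\operatorname{kl}(x,y)\ge2(x-y)^2$. We also use the bound $\operatorname{kl}(x,y)\ge\log(1/(2.4\delta))$ for $x\ge1-\delta$, $y\le\delta$ and $\delta\le1/2$, from the same paper.

## Appendix B: Details in proof of Theorem 6

**Lemma 3.** *In the setting of Theorem 6, $\mathbb E_0R_i^2\le2000\,\eta^2\,\mathbb E_0\tau_i$ for every coin $i$.*

*Proof.* Fix the coin. Write $\vartheta$ for its bias, $\tau$ for its number of flips, and $Z_1,\dots,Z_\tau$ for the outcomes. Up to a constant, its log-likelihood is $\ell(x)=\sum_{t\le\tau}\log(1+xZ_t)$. For $|x|\le1/3$,

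$$\ell'(x)=\sum_{t\le\tau}\frac{Z_t-x}{1-x^2},\qquad-\frac94\tau\le\ell''(x)\le0.$$

Put $V=\ell'(\vartheta)^2+\tau$. Given all the biases, $\ell'(\vartheta)$ is a stopped martingale whose increments are bounded and have variance $1/(1-\vartheta^2)\le9/8$ per flip. Wald's second identity gives

$$\mathbb E_0V\le\tfrac{17}8\,\mathbb E_0\tau. \tag{5}$$

For $2\le j\le J$, let $u_j=\mathbb E_0[c_j\mid\mathcal T,\sigma_1,\dots,\sigma_{j-2}]$. We claim that

$$|u_j|\le\min\{1,\;121\cdot16^{-j}V\}. \tag{6}$$

Let $a=\sum_{l\le j-2}4^{-l}\sigma_l$ and $\rho=\frac{16}34^{-j}$. Every choice of the remaining signs gives a bias $a+y$ with $|y|\le\rho$, and has posterior weight proportional to $e^{\ell(a+y)}$. Negating all the remaining signs sends $y$ to $-y$ and leaves $c_j$ unchanged. Therefore

$$u_j=\frac{\bar{\mathbb E}[c_j\Lambda]}{\bar{\mathbb E}[\Lambda]},\qquad \Lambda=\tfrac12\big(e^{\ell(a+y)-\ell(a)}+e^{\ell(a-y)-\ell(a)}\big),$$

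where $\bar{\mathbb E}$ averages uniformly over the remaining signs. Taylor's theorem and $1\le\cosh x\le e^{x^2/2}$ give

$$\alpha:=e^{-9\tau\rho^2/8}\le\Lambda\le e^{\rho^2\ell'(a)^2/2}=:\beta.$$

Since $c_j$ is a fair sign under $\bar{\mathbb E}$,

$$|u_j|\le\frac{\beta-\alpha}{\beta+\alpha}\le\frac12\log\frac\beta\alpha=\rho^2\Big(\frac{\ell'(a)^2}4+\frac{9\tau}{16}\Big).$$

The true bias satisfies $|\vartheta-a|\le\rho$, so $\ell'(a)^2\le2\ell'(\vartheta)^2+\frac{81}8\tau^2\rho^2$. If $\rho^2\tau\le1$, substitution gives $|u_j|\le4\rho^2V$. If $\rho^2\tau>1$, the same bound follows from $|u_j|\le1$. As $4\rho^2\le121\cdot16^{-j}$, this proves (6).

Let $v=11\sqrt V$. Splitting the next sum at $4^j=v$ gives two geometric series:

$$\sum_j4^j|u_j|\le\sum_j\min\{4^j,\;v^24^{-j}\}\le\tfrac83v\le30\sqrt V.$$

By the tower property, $R_i=\eta\sum_j4^j\,\mathbb E_0[u_j\mid\mathcal T]$. Hence $|R_i|\le30\eta\,\mathbb E_0[\sqrt V\mid\mathcal T]$. Jensen's inequality and (5) yield

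$$\mathbb E_0R_i^2\le900\,\eta^2\,\mathbb E_0V\le2000\,\eta^2\,\mathbb E_0\tau.\qquad∎$$
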